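\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ni}{N^{\mathrm{in}}}
\newcommand{\No}{N^{\mathrm{out}}}
\newcommand{\kl}{D_{KL}}
\newcommand{\clip}{\operatorname{clip}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Sharp policy regret for every feedback graph\\ against adversaries with bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax policy regret of $T$-round online learning on any $K$-vertex feedback graph against an adversary with memory of size $m\ge1$. If the graph is observable and $K_0$ of its vertices lack a self-loop, the regret is of order
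\[
\min\Big\{T,\ m^{1/3}\Big(K_0+\frac{K}{\ln^2(e+T/(mK))}\Big)^{1/3}T^{2/3}\Big\}.
\]
For unobservable graphs it is linear. This improves the $\widetilde O(T^{3/4})$ bound of Feng and Loh for weakly-observable graphs, answering their question of whether that bound can be tight, and it closes the logarithmic gap for strongly-observable graphs. We also study adversaries whose memory can change a loss by at most $\lambda$, and describe how side observations lose their value as $\lambda$ grows.
\end{abstract}

\section{Introduction}

In online learning with a feedback graph~\cite{MS}, a player repeatedly picks a vertex of a directed graph, pays its loss, and sees the losses of its out-neighbors. Full information, bandit feedback, apple tasting and the revealing action game are all special cases. Against an oblivious adversary, Alon et al.~\cite{ACDK} proved that the minimax regret is $\widetilde\Theta(T^{1/2})$, $\widetilde\Theta(T^{2/3})$ or $\Theta(T)$, according to whether the graph is strongly-observable, weakly-observable or unobservable.

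When losses also depend on the previous $m$ actions, performance is measured by the policy regret of Arora, Dekel and Tewari~\cite{ADT}. Under bandit feedback its minimax rate is $\widetilde\Theta(T^{2/3})$~\cite{ADT,CDS,DDKP}. Feng and Loh~\cite{FL} took up general graphs. They gave upper bounds of $\widetilde O(T^{2/3})$ in the strongly-observable case and $\widetilde O(T^{3/4})$ in the weakly-observable case, and a lower bound of $\Omega(T^{2/3}/\log T)$ for full information with $m=1$. They asked whether some graph forces regret $\Omega(T^{3/4})$.

Later work has concentrated on switching costs. Arora, Marinov and Mohri~\cite{AMM} bounded the regret in terms of the domination number, and extended their bound to policy regret under a counterfactual form of feedback. Cesa-Bianchi et al.~\cite{CCCEFK} classified all graphs under switching costs, up to logarithmic factors. For bandits with switching costs, Gan~\cite{Gan} found the exact order $\min\{T,K^{1/3}(T/\log(2+T/K))^{2/3}\}$. These results do not settle the problem of~\cite{FL}, in which memory distorts the observations as well as the payments.

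Our results are as follows.
\begin{itemize}
\item We prove that the rate in the abstract is the minimax policy regret for every observable graph, every $m\ge1$ and every $T\ge1$ (Theorem~\ref{thm:main}). In particular, no graph has rate $T^{3/4}$.
\item For a fixed observable graph and fixed $m$, the rate is $(T/\ln T)^{2/3}$ if every vertex has a self-loop, and $T^{2/3}$ otherwise. The distinction between strong and weak observability disappears, and full information is no easier than bandit feedback.
\item Suppose past actions can change a loss by at most $\lambda$. For $\lambda\ge\sqrt{mK/T}$, we find the rate up to constants on all strongly-observable graphs, and on all observable graphs if also $\lambda\ge1/m$. The lower bound for weakly-observable graphs involves an independence number, in place of the domination number of the oblivious theory (Corollary~\ref{cor:weak}).
\end{itemize}
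When all self-loops are present, our rate is that of~\cite{Gan} with time rescaled by $m$, and the method for gaining the logarithm comes from that paper. The new parts are the treatment of vertices without self-loops, the additive way in which the two kinds of vertices combine, and the analysis for general $m$ and $\lambda$. Appendix~\ref{app:summary} tabulates the old and new bounds.

Section~\ref{sec:background} fixes the model. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, Section~\ref{sec:reveal} examines the revealing action game, and Section~\ref{sec:discussion} lists what remains open. Complete proofs of the bounds are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\textbf{Notation:} Let $x_{1:t}=(x_1,\dots,x_t)$ and $[n]=\{1,\dots,n\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive universal constants only.

\section{Background and preliminaries}\label{sec:background}

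\subsection{Types of regret}

Let $V$ be a set of $K\ge2$ actions. The adversary fixes functions $f_t:V^t\to[0,1]$ for $t\in[T]$, and a randomized player chooses $X_1,\dots,X_T$. We call $\ell_t(i)=f_t(i,\dots,i)$ the \emph{stationary loss} of $i$. The \emph{policy regret} is
\[
R_T=\sum_{t=1}^Tf_t(X_{1:t})-\min_{i\in V}\sum_{t=1}^T\ell_t(i).
\]

\begin{definition}[Memory and strength]
Let $m\ge1$ be an integer and $0<\lambda\le1$. The class $\mathcal F_{m,\lambda}$ consists of the loss sequences in which each $f_t$ depends only on the last $m+1$ actions and satisfies $|f_t(x_{1:t})-\ell_t(x_t)|\le\lambda$ for all $x_{1:t}$.
\end{definition}

The second condition is vacuous for $\lambda=1$, so $\mathcal F_{m,1}$ is the class of all adversaries with memory of size $m$.

\subsection{Feedback graphs}

The player knows $T,m,\lambda$ and a directed graph $G$ on $V$, with in- and out-neighborhoods $\Ni$ and $\No$. After round $t$, it observes
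\begin{equation}\label{eq:feedback}
f_t(X_{1:t-1},i)\qquad\text{for each }i\in\No(X_t).
\end{equation}
This is the feedback used in Appendices C and D of~\cite{FL}. The minimax regret $R_T^*(G,m,\lambda)$, or simply $R_T^*$, is the infimum over strategies of $\sup_{\mathcal F_{m,\lambda}}\E[R_T]$.

\begin{definition}[Observability~\cite{ACDK}]
A vertex is \emph{observable} if it has an in-neighbor. It is \emph{strongly-observable} if it has a self-loop or every other vertex is an in-neighbor. The remaining observable vertices are \emph{weakly-observable}. A graph is observable, or strongly-observable, when all its vertices are. The remaining observable graphs are weakly-observable.
\end{definition}

Let $V_1$ be the set of vertices with a self-loop and $V_0$ the set of \emph{loopless} vertices, of sizes $K_1$ and $K_0$. Let $\alpha$ be the independence number of $G$. Let $\delta$ be the least number of vertices that together observe all weakly-observable vertices. Let $\beta$ be the largest size of an independent set of weakly-observable vertices. Thus $\beta\le K_0$, and $\beta=0$ for strongly-observable graphs. Throughout,
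\[
\tau=\lambda m,\qquad z=\frac{\lambda^2T}{mK},\qquad \Lambda=\ln(e+z),\qquad \kappa=K_0+\frac K{\Lambda^2}.
\]

We use one earlier result, and only in Corollary~\ref{cor:weak}(2,3) and Proposition~\ref{prop:batch}.

\begin{lemma}[{\cite[Theorem 1]{FL}, extending~\cite{ACDK}}]\label{lem:exp3g}
For any adaptive losses and each fixed $i$, the suitably tuned Exp3.G algorithm satisfies
\[
\E\sum_{t=1}^T\big(f_t(X_{1:t})-f_t(X_{1:t-1},i)\big)\lesssim
\begin{cases}
\sqrt{\alpha T}\ln(KT),&G\text{ strongly-observable},\\
(\delta\ln K)^{1/3}T^{2/3},&G\text{ weakly-observable},
\end{cases}
\]
provided that $T\ge K^3\ln K/\delta^2$ in the second case.
\end{lemma}

\section{Upper bounds}\label{sec:upper}

By~\eqref{eq:feedback}, an observation of $i$ is guaranteed to equal $\ell_t(i)$ only if the previous $m$ actions were all $i$. A vertex with a self-loop then supplies such an observation in every round that the player stays there. A loopless vertex supplies just one, in the round when the player leaves it for an in-neighbor. Our algorithm handles the two kinds separately.

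Time is cut into blocks, and each block contains at most one short experiment. A loopless vertex is \emph{probed} at a random time, in the spirit of the exploration in~\cite{CDS}. For vertices with self-loops we adapt two devices of Gan~\cite{Gan}. A \emph{comparison} weights the observations on both sides of a random switch by their closeness to it. A \emph{detour}, triggered by a large observed loss, saves enough to cancel part of the variance of the comparisons. A related cancellation appears in~\cite{CCCEFK}. The estimates drive mirror descent with Tsallis entropy~\cite{AB,ZS}, with exploration rates that differ from the playing probabilities, as in~\cite{RS}.

To obtain the sum $K_0+K/\Lambda^2$, we normalize the regularizer separately on $V_0$ and $V_1$, and give the total mass of $V_1$ a coordinate of its own. Formally, the \emph{coordinates} are the vertices, together with a symbol $*$ when $V_0$ and $V_1$ are both nonempty. For a distribution $p$ on $V$, let $p_*=\sum_{i\in V_1}p_i$. Let $n_v=K_0$ for $v\in V_0$, $n_v=K_1$ for $v\in V_1$, and $n_*=1$.

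Given an integer $\theta\ge2$, set
\begin{gather*}
L=2m\theta,\qquad B=4m\theta^2,\qquad \gamma=\frac\tau B,\qquad H=\sum_{u=m}^{m\theta-1}\frac1u,\\
\hat\kappa=K_0+\frac K{H^2},\qquad \eta=\frac{\tau}{2400B^2\hat\kappa}.
\end{gather*}
Let $w_u=1/(uH)$ for $m\le u<m\theta$ and $w_u=0$ otherwise, and put $k_h=\sum_uw_uw_{u+h}$. Let $\mathcal P$ be the set of distributions with $p_i\ge\gamma/n_i$ for all $i\in V$. The regularizer is $\psi(p)=-2\sum_v\sqrt{p_v/n_v}$, summed over all coordinates, and $D_\psi$ is its Bregman divergence.

\begin{algorithm}[ht]
\caption{Probe and compare}\label{alg:main}
Start with $p=\arg\min_{\mathcal P}\psi$. In each block of $B$ rounds, numbered $1,\dots,B$, do the following.
\begin{enumerate}
\item Set $r_v=p_v\min\{(n_vp_v)^{-1/4},\theta\}$ for each coordinate $v$.
\item Draw independently a uniform $s\in[B]$, a vertex $J\sim q:=p(\cdot\mid V_1)$ if $V_1\ne\emptyset$, and an integer $M\ge0$ with $\bbP(M\ge h)=\tau H^2k_h/2$ for $h\ge1$. The \emph{arc} consists of rounds $s-L,\dots,s+L-1$, read modulo $B$. Let $y_t$ denote the player's own loss in round $t$.
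\item Independently select at most one of these experiments.
\begin{itemize}
\item \emph{Comparison of $i\in V_1$}, with probability $r_i/5$. Play $i$ on the first half of the arc and $J$ on the second half. Set $Z=\sum_uw_u(y_{s-u}-y_{s+u})$, with indices modulo $B$.
\item \emph{Detour for $i\in V_1$}, with probability $r_i/5$. Let $(I',J')$ be $(i,J)$ in uniformly random order. Play $I'$ on the arc, except that, with probability $y_s$, play $J'$ in rounds $s+1,\dots,\min\{s+M,B\}$.
\item \emph{Probe of $i\in V_0$}, with probability $r_i/5$. Play $i$ on the arc, except in round $s$ (the \emph{exit}), where an in-neighbor of $i$ is played. Let $Z$ be the value observed for $i$ in round $s$.
\item \emph{Probe of $*$}, with probability $r_*/5$. Play $J$ on the arc and set $Z=y_s$.
\end{itemize}
\item The \emph{planned} action of a round is the action obtained by ignoring the two ``except'' clauses. Let $\mu_j$ be the probability that a given round lies on the arc of an experiment and has planned action $j$. In all rounds not occupied by an experiment, play a single action, drawn independently with probabilities proportional to $p-\mu$.
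\item If coordinate $v$ was compared or probed, set $g_v=5BZ/r_v$. All other entries of $g$ are zero. Put $\hat\ell(i)=g_i+g_*\one\{i\in V_1\}$, and replace $p$ by
\[
p^+=\arg\min_{p'\in\mathcal P}\ \big\{\langle\hat\ell,p'\rangle+D_\psi(p',p)/\eta\big\}.
\]
\end{enumerate}
If $*$ is not a coordinate, take $r_*=g_*=0$.
\end{algorithm}

All random choices are made at the start of the block, apart from the detour coin, which is tossed after round $s$.

\begin{theorem}\label{thm:upper}
Let $G$ be observable.
\begin{enumerate}
\item Suppose $z\ge1$, and either $\tau\ge1$ or $G$ is strongly-observable. Then $R_T^*\lesssim(\tau\kappa)^{1/3}T^{2/3}$.
\item Suppose $G$ is weakly-observable and $T\ge m^3K^{12}$. Then $R_T^*\lesssim(\beta\ln K+\tau\kappa)^{1/3}T^{2/3}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Algorithm~\ref{alg:main} itself attains the bound when $\tau\ge1$ or $K_0=0$, and hence whenever $\lambda=1$. The other cases need small changes to the probes.

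For $\lambda=1$, part 1 also holds under the counterfactual feedback of~\cite{AMM}, in which $m+1$ consecutive plays of $j$ reveal $\ell_t(i)$ for all $i\in\No(j)$; see the end of Appendix~\ref{app:mainupper}. The exponent $3/4$ is therefore improvable under either convention.

\section{Lower bounds}\label{sec:lower}

The two terms of $\kappa$ come from different adversaries.

\subsection{Full information}

The first bound holds for the complete graph with self-loops, and so for all graphs.

\begin{theorem}\label{thm:full}
For all $G,m,\lambda,T$, we have $R_T^*\gtrsim\min\{\lambda T,(\tau K/\Lambda^2)^{1/3}T^{2/3}\}$.
\end{theorem}

The losses follow a multi-scale random walk~\cite{DDKP}, restarted periodically as in~\cite{Gan}. The advantage of the best action is paid with a delay, which neutralizes side observations~\cite{CDS,FL}. An adversary of small strength cannot simply erase the $m$ observations after a switch. We instead spread the advantage over $m$ rounds, much as in composite losses~\cite{CGM}, and taper the variance of the walk at scales below $m$. The proof is in Appendix~\ref{app:full}.

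\subsection{Vertices without self-loops}

\begin{theorem}\label{thm:loopless}
For all $G,m,\lambda,T$, we have $R_T^*\gtrsim\min\{\lambda T,(\beta+\tau K_0)^{1/3}T^{2/3}\}$. If $G$ is not observable, then $R_T^*\ge T/4$.
\end{theorem}

Here the adversary perturbs only the stationary loss of one loopless vertex. The player gets at most one noisy sample each time it leaves that vertex, so the game resembles learning with paid observations~\cite{SBCA}. The proof is in Appendix~\ref{app:loopless}.

\subsection{Matching rates}

Our main result follows by taking $\lambda=1$.

\begin{theorem}\label{thm:main}
For every observable graph $G$ on $K\ge2$ vertices and all $m,T\ge1$,
\[
R_T^*(G,m,1)\asymp\min\Big\{T,\ m^{1/3}\Big(K_0+\frac{K}{\ln^2(e+T/(mK))}\Big)^{1/3}T^{2/3}\Big\}.
\]
For every other graph, $T/4\le R_T^*(G,m,1)\le T$.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:full} and~\ref{thm:loopless} give the lower bounds. If $T\ge mK$, then $z\ge1$ and $\tau=m\ge1$, so Theorem~\ref{thm:upper} gives the upper bound. If $T<mK$, then $\Lambda^2<2$ and $m\kappa\ge T/2$, so the trivial bound $R_T\le T$ suffices.
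\end{proof}

\begin{corollary}\label{cor:weak}
Let $G$ be observable, and put $\Phi=\min\{\lambda T,(\beta+\tau\kappa)^{1/3}T^{2/3}\}$. Then $R_T^*\gtrsim\Phi$. Moreover:
\begin{enumerate}
\item If $z\ge1$, and either $\tau\ge1$ or $G$ is strongly-observable, then $R_T^*\asymp\Phi\asymp(\tau\kappa)^{1/3}T^{2/3}$.
\item If $G$ is strongly-observable, then $R_T^*\lesssim\Phi+\sqrt{\alpha T}\ln(KT)$.
\item If $G$ is weakly-observable and $T\ge m^3K^{12}$, then $R_T^*\lesssim(\ln K)^{1/3}(\Phi+\delta^{1/3}T^{2/3})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bound again combines Theorems~\ref{thm:full} and~\ref{thm:loopless}. We have
\[
(\tau\kappa)^{1/3}T^{2/3}=\lambda T\big(\kappa/(Kz)\big)^{1/3}.
\]
This is $\lesssim\lambda T$ when $z\ge1$, since $\kappa\le2K$. It is $\gtrsim\lambda T$ when $z<1$, since then $\kappa\ge K/2$. In item 1 we have $\beta\le\tau\kappa$, so Theorem~\ref{thm:upper} gives the claim.

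Since $f_t(X_{1:t-1},i)\le\ell_t(i)+\lambda$, the policy regret of Exp3.G exceeds the bound of Lemma~\ref{lem:exp3g} by at most $\lambda T$. For item 2, use this when $z<1$ and item 1 otherwise. For item 3, take the better of this bound and Theorem~\ref{thm:upper}(2).
\end{proof}

The additive terms in items 2 and 3 are the usual rates against oblivious adversaries. Item 1 shows that, for $\lambda\ge\sqrt{mK/T}$, full information improves on bandit feedback by at most a constant factor.

\section{The revealing action game}\label{sec:reveal}

In this game one action observes every action and the others observe nothing, so $K_0=K-1$. Theorem~\ref{thm:main} gives regret of order $\min\{T,(mK)^{1/3}T^{2/3}\}$. Under switching costs, the dependence on $K$ is only logarithmic~\cite{FL}.

The game also shows why an exit is needed. Inside a batch spent on $j$, the value observed for $i$ is $f_t(j,\dots,j,i)$, which may be unrelated to $\ell_t(i)$.

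\begin{proposition}\label{prop:batch}
Run Exp3.G, tuned as in Lemma~\ref{lem:exp3g}, on $n$ batches of equal length at least $3$, and feed it the batch averages of the observations~\eqref{eq:feedback}. In the revealing action game with $K=3$, an adversary with memory $1$ makes its expected policy regret $\Omega(T)$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $V=\{0,1,2\}$, with $0$ revealing. Set $f_t=0$ if $t\ge2$ and $(x_{t-1},x_t)\in\{(1,1),(0,2)\}$, and $f_t=1$ otherwise. The constant action $1$ has total loss $1$.

For each batch, consider the averages that would be observed if action $0$ were played in it. These form an adaptive loss sequence consistent with everything that Exp3.G sees. In this sequence, action $2$ has loss at most $1/3$ and the others have loss at least $2/3$. By Lemma~\ref{lem:exp3g}, the expected number of batches not spent on action $2$ is $O(n^{2/3})$. In a batch spent on action $2$, every round after the first costs $1$.
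\end{proof}

Thus the mini-batching argument of~\cite{FL} requires side observations to report stationary losses, as they do in~\cite{AMM}. Theorem~\ref{thm:upper} needs no such assumption.

\section{Discussion}\label{sec:discussion}

Against general bounded-memory adversaries, an observable graph affects the order of the regret only through $K$ and $K_0$. This can reverse the ranking of games. Under switching costs, apple tasting has regret $O(\sqrt T)$~\cite{CCCEFK} and is easier than the two-armed bandit. With memory $1$, it has regret $\Theta(T^{2/3})$ and is harder.

The case $\lambda=1$ is settled up to constants, but our extension to small $\lambda$ is not sharp everywhere. For weakly-observable graphs with $\lambda<1/m$, it loses a factor $(\ln K)^{1/3}$ and requires a long horizon. As $\lambda\to0$, it also inherits the slack in the bounds for Exp3.G. We do not determine leading constants, and our lower bounds concern the feedback~\eqref{eq:feedback} only.

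\begin{thebibliography}{99}
\bibitem{MS} S.~Mannor and O.~Shamir, ``From bandits to experts: On the value of side-observations,'' \emph{NIPS}, 2011.
\bibitem{ACDK} N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren, ``Online learning with feedback graphs: Beyond bandits,'' \emph{COLT}, 2015.
\bibitem{ADT} R.~Arora, O.~Dekel, and A.~Tewari, ``Online bandit learning against an adaptive adversary: From regret to policy regret,'' \emph{ICML}, 2012.
\bibitem{CDS} N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir, ``Online learning with switching costs and other adaptive adversaries,'' \emph{NIPS}, 2013.
\bibitem{DDKP} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres, ``Bandits with switching costs: $T^{2/3}$ regret,'' \emph{STOC}, 2014.
\bibitem{FL} Z.~Feng and P.-L.~Loh, ``Online learning with graph-structured feedback against adaptive adversaries,'' arXiv:1804.00335, 2018.
\bibitem{AMM} R.~Arora, T.~V.~Marinov, and M.~Mohri, ``Bandits with feedback graphs and switching costs,'' \emph{NeurIPS}, 2019.
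\bibitem{CCCEFK} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, E.~Esposito, F.~Fusco, and T.~Koren, ``The price of partial information with switching costs: A complete characterization for feedback graphs,'' arXiv:2606.03851, 2026.
\bibitem{Gan} C.~Gan, ``Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret,'' arXiv:2611.29438, 2026.
\bibitem{AB} J.-Y.~Audibert and S.~Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' \emph{COLT}, 2009.
\bibitem{ZS} J.~Zimmert and Y.~Seldin, ``Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits,'' \emph{JMLR}, 2021.
\bibitem{RS} C.~Rouyer and Y.~Seldin, ``Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits,'' \emph{COLT}, 2020.
\bibitem{CGM} N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour, ``Nonstochastic bandits with composite anonymous feedback,'' \emph{COLT}, 2018.
\bibitem{SBCA} Y.~Seldin, P.~Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori, ``Prediction with limited advice and multiarmed bandits with paid observations,'' \emph{ICML}, 2014.
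\bibitem{ZLW} J.~Zimmert, H.~Luo, and C.-Y.~Wei, ``Beating stochastic and adversarial semi-bandits optimally and simultaneously,'' \emph{ICML}, 2019.
\end{thebibliography}

\appendix

\section{Summary of contributions}\label{app:summary}

The table shows the dependence on $T$ for a fixed graph, fixed $m\ge1$ and $\lambda=1$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c||c|}
\hline
Graph & Lower, \cite{FL} & Upper, \cite{FL} & Theorem~\ref{thm:main}\\
\hline\hline
All self-loops present & $\widetilde\Omega(T^{2/3})$ & $\widetilde O(T^{2/3})$ & $\Theta((T/\ln T)^{2/3})$\\
Strongly-observable, $K_0\ge1$ & $\widetilde\Omega(T^{2/3})$ & $\widetilde O(T^{2/3})$ & $\Theta(T^{2/3})$\\
Weakly-observable & $\Omega(T^{2/3})$ & $\widetilde O(T^{3/4})$ & $\Theta(T^{2/3})$\\
\hline
\end{tabular}
\end{center}

\section{Supporting proofs for Section~\ref{sec:upper}}\label{app:upper}

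Pad the last block with zero losses, which does not change the regret. In Appendix~\ref{app:block} we fix one block, condition on the history before it, and write $\bar\ell=\sum_{t=1}^B\ell_t$.

\subsection{Analysis of one block}\label{app:block}

We first check that Algorithm~\ref{alg:main} is well defined. Elementary estimates give
\begin{equation}\label{eq:H}
\ln\theta\le H\le1+\ln\theta,\qquad H^2\le2\theta\le\theta^3,\qquad k_0\le\frac1{H^2}\sum_{u\ge m}\frac1{u^2}\le\frac2{mH^2}.
\end{equation}
Since $w_u$ is nonincreasing for $u\ge m$, the sequence $(k_h)_{h\ge0}$ is nonincreasing. It vanishes for $h\ge m\theta$, and $\tau H^2k_0/2\le\lambda\le1$. Hence $M$ exists and $M<m\theta$, so a detour stays inside the arc.

By H\"older's inequality, the rates $r_v\le p_v^{3/4}n_v^{-1/4}$ sum to at most $1$ over each of $V_0$, $V_1$ and $\{*\}$. The experiments therefore have total probability at most $4/5$. A given round lies on the arc with probability $2L/B=1/\theta$, so
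\[
\mu_j=\frac{r_j}{5\theta}\quad(j\in V_0),\qquad
\mu_j=\frac1{5\theta}\Big(r_j+q_j\sum_{i\in V_1}r_i+q_jr_*\Big)\quad(j\in V_1).
\]
As $r_v\le\theta p_v$, we get $\mu\le\frac35p$. Step 4 is thus valid, and \emph{the planned action in every round has law exactly $p$}.

Every observation used by an experiment concerns an action that was also played in the $m$ cyclically preceding rounds. For a comparison, this holds because $w_u\ne0$ implies $m\le u\le L-m$. Consequently, an observation used in round $t>m$ of the block equals the stationary loss, and one used in round $t\le m$ is within $\lambda$ of it.

For $i,j\in V_1$, let $d_t=\ell_t(i)-\ell_t(j)$ for $t\in[B]$ and $d_t=0$ for other integers $t$. Define
\[
Q_{ij}=\sum_{t\in\mathbb Z}\Big(\sum_uw_ud_{t-u}\Big)^2=\sum_{t,t'\in[B]}k_{|t-t'|}d_td_{t'},\qquad
Q=\sum_{i,j\in V_1}r_iq_jQ_{ij}\ge0.
\]

\begin{lemma}\label{lem:compare}
Given a comparison of $i$ with $J=j$, we have $|Z|\le1$ and
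\[
\big|B\,\E Z-\bar\ell(i)+\bar\ell(j)\big|\le2\tau,\qquad \E Z^2\le\frac{6Q_{ij}}B+\frac{57}{H^2}.
\]
\end{lemma}

\begin{proof}
The weights sum to $1$, so $|Z|\le1$. With indices modulo $B$, write $Z=Z_1+Z_2+Z_3$, where
\[
Z_1=\sum_uw_u\big(\ell_{s-u}(i)-\ell_{s-u}(j)\big),\qquad
Z_2=\sum_uw_u\big(\ell_{s-u}(j)-\ell_{s+u}(j)\big),
\]
and $Z_3$ is the error from the first $m$ rounds. The positions $s\pm u$ are distinct and $w_u\le1/(mH)$, so $|Z_3|\le1/H$. Since $s$ is uniform, $\E|Z_3|\le2\tau/B$, $B\,\E Z_1=\bar\ell(i)-\bar\ell(j)$ and $\E Z_2=0$. This proves the bound on the mean.

The convolution in the definition of $Q_{ij}$ is supported on fewer than $2B$ consecutive integers. So $Z_1$ is the sum of at most two of its values, taken at integers congruent to $s$. Hence $\E Z_1^2\le2Q_{ij}/B$.

As a function of $s$, $Z_2$ is a cyclic convolution of $\ell_\cdot(j)-\frac12$. Its Fourier multiplier at frequency $\xi$ has modulus
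\[
\frac2H\Big|\sum_{u=m}^{m\theta-1}\frac{\sin(u\xi)}u\Big|.
\]
It suffices to consider $0<\xi\le\pi$. The terms with $u\le1/\xi$ contribute at most $1$ to the sum. By Abel summation, the others contribute at most $\xi/\sin(\xi/2)\le\pi$ in absolute value. Parseval's identity gives $\E Z_2^2\le(1+\pi)^2/H^2\le18/H^2$. Now use $Z^2\le3(Z_1^2+Z_2^2+Z_3^2)$.
\end{proof}

By Lemma~\ref{lem:compare}, $\E g_i$ is within $2\tau$ of $\bar\ell(i)-\langle q,\bar\ell\rangle$ for $i\in V_1$. Similarly, $\E g_i$ is within $\tau$ of $\bar\ell(i)$ for $i\in V_0$, and $\E g_*$ is within $\tau$ of $\langle q,\bar\ell\rangle$ when $*$ is a coordinate. So every entry of $\E\hat\ell$ is within $3\tau$ of that of $\bar\ell$, after a common shift if $V_0=\emptyset$. For every distribution $p^\circ$, it follows that
\begin{equation}\label{eq:bias}
\langle\bar\ell,p-p^\circ\rangle\le\E\langle\hat\ell,p-p^\circ\rangle+6\tau.
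\end{equation}

\begin{lemma}\label{lem:loss}
Let $\Delta$ be the probability that the block contains an exit that is not part of the plan. Then
\[
\E\sum_{t=1}^B\ell_t(X_t)\le\langle\bar\ell,p\rangle+\Delta+\tau-\frac{\tau H^2Q}{40B}.
\]
\end{lemma}

\begin{proof}
The planned actions have expected stationary loss $\langle\bar\ell,p\rangle$, and an exit adds at most $1$. Now condition on a detour for $i$ with $J=j$. Suppose first that its coin has bias $\ell_s(I')$. Averaging $\ell_s(I')(\ell_t(J')-\ell_t(I'))$ over the two orders gives $-d_sd_t/2$. The expected change in stationary loss is then
\[
-\frac1B\sum_{1\le s<t\le B}\frac{\tau H^2k_{t-s}}2\cdot\frac{d_sd_t}2
=-\frac{\tau H^2}{8B}\Big(Q_{ij}-k_0\sum_td_t^2\Big)
\le-\frac{\tau H^2Q_{ij}}{8B}+\frac\lambda4.
\]
The true bias $y_s$ differs from $\ell_s(I')$ by at most $\lambda\one\{s\le m\}$. This adds at most $\lambda(m/B)m\theta\le\tau/8$. Multiply by $r_iq_j/5$ and sum over $i,j$.
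\end{proof}

\begin{lemma}\label{lem:stab}
The quantity $S=\langle\hat\ell,p-p^+\rangle-D_\psi(p^+,p)/\eta$ satisfies
\[
\E S\le\frac\tau4+\frac{\tau H^2Q}{40B}.
\]
\end{lemma}

\begin{proof}
For $a,x>0$, $y\ge0$ and $g\sqrt x\ge-a/2$, we have
\begin{equation}\label{eq:scalar}
g(x-y)-a\frac{(\sqrt y-\sqrt x)^2}{\sqrt x}\le\frac{2x^{3/2}g^2}a.
\end{equation}
Indeed, with $\sqrt y=(1+u)\sqrt x$, the left side equals $-2gxu-(gx+a\sqrt x)u^2$, which is at most $g^2x^2/(gx+a\sqrt x)$.

Because $p_*$ is linear in $p$, the quantity $S$ is the sum over coordinates $v$ of the left side of~\eqref{eq:scalar}, with $g=g_v$, $x=p_v$, $y=p_v^+$ and $a=1/(\eta\sqrt{n_v})$. Only a comparison can make $g_v$ negative. In that case $n_vp_v\ge\gamma$ gives
\begin{equation}\label{eq:sign}
\eta\sqrt{n_vp_v}\,|g_v|
\le5\eta Bn_v\max\Big\{(n_vp_v)^{-1/4},\frac{(n_vp_v)^{-1/2}}\theta\Big\}
\le\frac{5\eta BK}{\sqrt\gamma}\le\frac{\sqrt\gamma H^2}{480}\le\frac12,
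\end{equation}
where we used $\sqrt\gamma\le1/(2\theta)$ and~\eqref{eq:H}. So~\eqref{eq:scalar} applies. Writing $\E[\,\cdot\mid v]$ for expectation given that $v$ is compared or probed, we obtain
\[
\E S\le10\eta B^2\sum_v\frac{\sqrt{n_v}\,p_v^{3/2}}{r_v}\,\E[Z^2\mid v].
\]
The fraction equals $n_vr_v$ if $(n_vp_v)^{-1/4}\le\theta$. Otherwise it equals $\sqrt{n_vp_v}/\theta\le\theta^{-3}\le H^{-2}$. The probes thus contribute at most $4K_0$ to the sum. By Lemma~\ref{lem:compare}, the comparisons contribute at most $58K/H^2+6KQ/B$. Hence $\E S\le580\eta B^2\hat\kappa+60\eta BKQ$, and the value of $\eta$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} when $\tau\ge1$ or $K_0=0$}\label{app:mainupper}

In these cases $\Delta\le\tau$. Let $i^\circ$ be a best constant action. Let $p^\circ\in\mathcal P$ put mass $\gamma/n_i$ on each $i\ne i^\circ$ and the rest on $i^\circ$. In each block,
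\begin{equation}\label{eq:comp}
\langle\bar\ell,p^\circ\rangle\le\bar\ell(i^\circ)+2\gamma B=\bar\ell(i^\circ)+2\tau.
\end{equation}
The optimality condition for $p^+$ gives
\[
\langle\hat\ell,p-p^\circ\rangle\le S+\big(D_\psi(p^\circ,p)-D_\psi(p^\circ,p^+)\big)/\eta.
\]
The last term telescopes over the blocks to at most $6/\eta$, since $-6\le\psi\le0$ and the initial distribution minimizes $\psi$.

Each block has at most five switches, including one at its start. A switch affects at most $m$ losses, each by at most $\lambda$. Hence $\sum_tf_t(X_{1:t})\le\sum_t\ell_t(X_t)+5\tau\lceil T/B\rceil$.

Combine these facts with~\eqref{eq:bias}, \eqref{eq:comp} and Lemmas~\ref{lem:loss} and~\ref{lem:stab}. The terms containing $Q$ cancel, leaving
\begin{equation}\label{eq:untuned}
\E[R_T]\le\frac6\eta+16\tau\Big\lceil\frac TB\Big\rceil\lesssim\frac{m\theta^4\hat\kappa}\lambda+\frac{\lambda T}{\theta^2}.
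\end{equation}
The rounding is absorbed by the first term, because $\hat\kappa\ge1/\theta$.

Suppose $z\ge1$. Put $\zeta=\lambda^2T/(m\kappa)\ge z/2$ and $\theta=1+\lceil\zeta^{1/6}\rceil$, so that $\theta\asymp\zeta^{1/6}$. Then $\theta^8\ge\max\{256,2z\}\ge e+z$, which gives $\Lambda\le8H$ and $\hat\kappa\le64\kappa$. Both terms on the right of~\eqref{eq:untuned} are now $\lesssim\lambda T\zeta^{-1/3}=(\tau\kappa)^{1/3}T^{2/3}$. This proves part 1 in the present cases. It also proves part 2 for $\tau\ge1$, since there $z=\tau^2T/(m^3K)\ge1$.

For the counterfactual feedback of~\cite{AMM} with $\lambda=1$, let a probe of $i\in V_0$ play its in-neighbor in rounds $s-m,\dots,s$, modulo $B$. A required observation can then be missing only in the first $m$ rounds of a block, and we replace it by $0$. The longer exit adds at most $(m+1)/5\le\tau$ to the expected loss of a block, in place of $\Delta$. The rest of the proof is unchanged.

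\subsection{Proof of Theorem~\ref{thm:upper} when $\tau<1$ and $K_0\ge1$}

This subsection is not needed for Theorem~\ref{thm:main}. An unplanned exit is now too expensive, so we include exits in the plan where possible and recompute $\mu$ accordingly. We also change some rates $r_i$ with $i\in V_0$, and add a convex function of bounded range to $\psi$. Adding it can only increase $D_\psi$, so the estimates of Lemma~\ref{lem:stab} remain valid for coordinates with unchanged rates.

The proof of~\eqref{eq:untuned} then goes through, with a larger constant in place of $6$, provided that:
\begin{itemize}
\item[(a)] the experiments have total probability at most $1$, $\mu\le\frac45p$, and $\Delta\le\tau$;
\item[(b)] the probes with changed rates contribute at most $\tau/2$ to $\E S$.
\end{itemize}

\paragraph{Strongly-observable graphs.}
Every $j\ne i$ is an in-neighbor of $i\in V_0$. Draw the exit action from $p(\cdot\mid V\setminus\{i\})$ and include it in the plan. If some $i\in V_0$ has $p_i>1/2$, reset its rate to $r_i=1-p_i\le\theta p_i$. Add $-2\sum_{i\in V_0}\sqrt{1-p_i}$ to $\psi$. This function has range at most $2$. (Regularizing the complement of a coordinate follows~\cite{ZLW}.)

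The experiments have total probability at most $9/10$, and $\Delta=0$. The exits increase $\mu_j$ by at most
\[
\frac{p_j}{5B}\sum_{i\in V_0}\frac{r_i}{1-p_i}\le\frac{3p_j}{5B}\le\frac{p_j}5,
\]
which proves (a). For the vertex with the changed rate, apply~\eqref{eq:scalar} with $x=1-p_i$, $y=1-p_i^+$, $g=-g_i$ and $a=1/\eta$. On $\mathcal P$ we have $x\ge\gamma/2$, so $\eta\sqrt x\,g_i\le5\eta B\sqrt{2/\gamma}\le1/2$ by~\eqref{eq:sign}. This probe contributes at most $10\eta B^2\sqrt x\le\tau/240$ to $\E S$, which proves (b). The tuning of Appendix~\ref{app:mainupper} completes part 1.

\paragraph{Weakly-observable graphs.}
We may assume $\tau\ge1/K$. Otherwise raise $\lambda$ to $1/(mK)$, which enlarges the class of adversaries and gives $\tau\kappa\le2\lesssim\beta\ln K$.

Add $\beta\ln K/\tau$ to $\hat\kappa$, thereby decreasing $\eta$, and put
\[
\kappa'=\kappa+\frac{\beta\ln K}\tau,\qquad
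\zeta=\frac{\lambda^2T}{m\kappa'}=\frac{\tau^3T}{m^3(\tau\kappa+\beta\ln K)},\qquad
\theta=1+\lceil\zeta^{1/6}\rceil.
\]
Since $\tau\kappa+\beta\ln K\le K^3$ and $T\ge m^3K^{12}$, we have $\zeta\ge K^6$ and $\theta\ge K$. Add $(\ln K)^{-1}\sum_{i\in V}p_i\ln p_i$ to $\psi$. This function has range at most $1$.

In a given block, call $j$ \emph{heavy} if $p_j\ge1/B$, and call $i\in V_0$ \emph{hidden} if it has no heavy in-neighbor. If $i$ is not hidden, exit to a heavy in-neighbor and include the exit in the plan. For heavy $j$, these exits increase $\mu_j$ by at most $1/(5B)\le p_j/5$.

If $i$ is hidden, leave the exit unplanned. Reset $r_i$ to $\tau p_i/2$ if $i$ is heavy, and to $K\tau p_i/2$ otherwise. These rates satisfy $r_i\le\theta p_i$ and sum to at most $\tau/2+K^2\tau/(2B)\le\tau<1$. This proves (a).

The heavy hidden vertices are loopless and pairwise nonadjacent. If there are at least two, they are all weakly-observable. As $\beta\ge1$, there are at most $\beta$ of them in any case. Therefore
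\[
\sum_{i\text{ hidden}}\frac{p_i}{r_i}\le\frac{2\beta+2}\tau\le\frac{4\beta}\tau.
\]
For $g\ge0$, maximizing over $y$ gives
\[
g(x-y)-a\Big(y\ln\frac yx-y+x\Big)\le ax\Big(\frac ga-1+e^{-g/a}\Big)\le\frac{xg^2}{2a}.
\]
Taking $a=1/(\eta\ln K)$, we see that the probes of hidden vertices contribute at most
\[
\frac52\eta B^2\ln K\sum_{i\text{ hidden}}\frac{p_i}{r_i}\le\frac{10\eta B^2\beta\ln K}\tau\le\frac\tau{240}
\]
to $\E S$. This proves (b).

Finally, $z=\zeta\kappa'/K\le\zeta(2+K\ln K)\le\zeta K^2\le\theta^8$. Thus $\Lambda\le9H$ and $\hat\kappa\le81\kappa'$. By~\eqref{eq:untuned}, $\E[R_T]\lesssim(\tau\kappa')^{1/3}T^{2/3}$, which is part 2. \qed

\section{Supporting proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Common setup}

All the bounds involving $\lambda$ are at most $\lambda T$. The first round alone forces regret $1/2$, so we may assume $T\ge16$. We may also assume $m\le T/16$. Otherwise use the smaller class with memory $\lfloor T/16\rfloor\ge T/32$, for which the nonzero bounds that depend on $m$ are already of order $\lambda T$.

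Let $\sigma=1/64$ and $c=10^{-4}$, and let $\clip$ be the projection onto $[0,\frac12]$. Define
\[
\chi_t(x_{1:t})=\one\{t>m\text{ and }x_{t-m},\dots,x_t\text{ are not all equal}\},\qquad N=\sum_{t=1}^T\chi_t(X_{1:t}).
\]
Each proof chooses some $\epsilon\le c\lambda$ and shows that every strategy has worst-case expected regret at least $\epsilon T/8$. Fix a strategy. We may assume that its expected regret is at most $\epsilon T$ on all of $\mathcal F_{m,\lambda}$, since otherwise there is nothing to prove. Our loss sequences are random, and the worst case is at least the average.

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

\paragraph{The walk.}
Let $\epsilon=c\lambda\min\{1,(z\Lambda^2)^{-1/3}\}$ and $d=\lceil\log_2(m(e+z))\rceil$. For $0\le k<d$, put $a_k=\min\{1,2^k/m\}^{1/2}$. Then
\[
A:=\sum_{k<d}a_k\le\frac1{1-2^{-1/2}}+\log_2(e+z)+1\le6\Lambda.
\]
Set $\sigma_k^2=\sigma^2a_k/A$ for $k<d$, and $\sigma_d^2=\sigma^2$.

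The \emph{level} $k(t)$ of $t\ge1$ is the largest $k\le d$ such that $2^k$ divides $t$. The parent of $t$ is $\rho(t)=t-2^{k(t)}$ if $k(t)<d$, and $\rho(t)=0$ otherwise. Let $W_0=0$ and $W_t=W_{\rho(t)}+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\sigma_{k(t)}^2)$. Levels increase strictly along a chain of parents until it reaches $0$, so $\operatorname{Var}W_t\le2\sigma^2$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\bbP(|W_t|>1/8)\le1/32.
\end{equation}

\paragraph{The losses.}
Let $\phi_t(i)=\frac1m|\{s:\max\{1,t-m\}\le s<t,\ x_s=i\}|$, with $\phi_0=0$. Under hypothesis $i\in V$, set
\[
f_t(x_{1:t})=\clip\big(\tfrac14+W_t-\epsilon\phi_t(i)\big)+\tfrac\lambda2\chi_t(x_{1:t}).
\]
Under the null hypothesis, omit $\epsilon\phi_t(i)$. All these sequences lie in $\mathcal F_{m,\lambda}$, because $\epsilon+\lambda/2\le\lambda$. Under the null hypothesis the regret is $\lambda N/2$, so $\E_0N\le2\epsilon T/\lambda$.

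The vector $\phi_t$ does not depend on $x_t$. All feedback in round $t$ is therefore determined by the player's actions and the single number $Y_t=W_t-\epsilon\phi_t(i)$, or $Y_t=W_t$ under the null hypothesis. Let $\bbP_i$ and $\bbP_0$ be the corresponding laws of the player's random seed and $Y_{1:T}$.

\begin{lemma}\label{lem:kl}
We have $\frac1K\sum_{i\in V}\kl(\bbP_0\|\bbP_i)\le1/32$.
\end{lemma}

\begin{proof}
Given the seed and $Y_{1:t-1}$, the variable $Y_t$ is Gaussian with variance $\sigma_{k(t)}^2$. Its mean is $Y_{\rho(t)}$ under $\bbP_0$, and $Y_{\rho(t)}-\epsilon(\phi_t(i)-\phi_{\rho(t)}(i))$ under $\bbP_i$. The chain rule gives
\begin{equation}\label{eq:chain}
\sum_i\kl(\bbP_0\|\bbP_i)=\frac{\epsilon^2}2\,\E_0\sum_{t=1}^T\frac{\|\phi_t-\phi_{\rho(t)}\|_2^2}{\sigma_{k(t)}^2}.
\end{equation}
The norm $\|\phi_{t+1}-\phi_t\|_1$ equals $1/m$ for $1\le t\le m$, and $\frac2m\one\{X_t\ne X_{t-m}\}\le\frac2m\chi_t$ for $t>m$. The path $\phi_0,\dots,\phi_T$ thus has total $\|\cdot\|_1$-length at most $1+2N/m$.

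At a level $k<d$, the intervals $(\rho(t),t]$ are disjoint, and $\|\phi_t-\phi_{\rho(t)}\|_\infty\le a_k^2$. Using $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$, this level contributes at most $a_kA(1+2N/m)/\sigma^2$ to the sum over $t$ in~\eqref{eq:chain}. Level $d$ has at most $T/2^d\le K/\lambda^2$ terms, each at most $1/\sigma^2$. Therefore
\[
\frac1K\sum_i\kl(\bbP_0\|\bbP_i)\le\frac1{2\sigma^2}\Big(\frac{36\epsilon^2\Lambda^2}K+144\frac{\epsilon^3}{\lambda^3}z\Lambda^2+\frac{\epsilon^2}{\lambda^2}\Big).
\]
We have $\epsilon\Lambda\le c\min\{\Lambda,(\Lambda/z)^{1/3}\}\le\sqrt2\,c$. The right side is thus at most $2048(37c^2+144c^3)<1/32$.
\end{proof}

\paragraph{The regret.}
Let $T_i=\sum_t\phi_t(i)$, so that $T_i\ge0$ and $\sum_iT_i\le T$. By Lemma~\ref{lem:kl} and the inequalities of Pinsker and Jensen, the average total variation distance between $\bbP_0$ and $\bbP_i$ is at most $1/8$. Hence
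\[
\frac1K\sum_i\E_iT_i\le\frac TK+\frac T8\le\frac{5T}8.
\]
Under hypothesis $i$, compare the player with the constant action $i$. That action maximizes $\phi_t(i)$ in every round and has $\phi_t(i)=1$ for $t>m$. The excess loss of the player is therefore nonnegative in every round. When $|W_t|\le1/8$, neither loss is clipped. It follows that
\[
R_T\ge\epsilon\Big(T-m-T_i-\sum_t\one\{|W_t|>1/8\}\Big).
\]
Averaging over $i$ and using~\eqref{eq:cheb}, the expected regret is at least $\epsilon T(1-\frac1{16}-\frac58-\frac1{32})\ge\epsilon T/4$. Finally, $\epsilon T=c\min\{\lambda T,(\tau K/\Lambda^2)^{1/3}T^{2/3}\}$. \qed

\subsection{Proof of Theorem~\ref{thm:loopless}}\label{app:loopless}

We treat the terms $\tau K_0$ and $\beta$ with one construction. For $i\in V_0$, let $N_i$ count the rounds $t>m$ with $X_{t-m}=\dots=X_{t-1}=i$ and $X_t\in\Ni(i)$. In such a round $X_t\ne i$. Choose sets $U\subseteq U'$, a penalty $\pi_t$ and a price $\omega$ in one of two ways.
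\begin{enumerate}
\item If $K_0\ge1$, take $U=V_0$, $U'=V$, $\pi_t=\frac\lambda2\chi_t$ and $\omega=\tau$.
\item If $\beta\ge1$, let $U$ be an independent set of $\beta$ weakly-observable vertices. If $\beta\ge2$, let $U'=U$. If $U=\{i\}$, let $U'=\{i,j\}$, where $j\ne i$ is not an in-neighbor of $i$. Take $\pi_t=\frac12\one\{x_t\notin U'\}$ and $\omega=1$. Penalizing the observers in this way follows~\cite{ACDK}.
\end{enumerate}
In both cases $|U'|\ge2$, and a constant action in $U'$ pays no penalty. The total penalty $\Pi=\sum_t\pi_t(X_{1:t})$ satisfies
\begin{equation}\label{eq:price}
\sum_{i\in U}N_i\le1+2\Pi/\omega.
\end{equation}
Indeed, in case 1 the counted rounds are at least $m$ apart. Each counted round $t$, except possibly the last, thus gives $m$ distinct rounds $t,\dots,t+m-1\le T$ with $\chi=1$. In case 2, no edge leads from $U'$ to $U$, so every counted round has $X_t\notin U'$.

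Let $\epsilon=c\min\{\lambda,(\omega|U|/T)^{1/3}\}$. Draw independent $\xi_t(j)\sim\mathcal N(0,\sigma^2)$ for $t\in[T]$ and $j\in V$. For $i\in U$ and $b\in\{-1,0,1\}$, define
\[
f_t(x_{1:t})=\clip\Big(\tfrac14+\xi_t(x_t)+b\epsilon\one\{t>m,\ x_{t-m}=\dots=x_t=i\}\Big)+\pi_t(x_{1:t}).
\]
These sequences lie in $\mathcal F_{m,\lambda}$; in case 2, the penalty depends only on $x_t$. The noise $\xi_t$ is independent of $X_{1:t}$. By symmetry, given $X_{1:t}$, the clipped term has mean $\frac14$ when the indicator is $0$ and $\frac14+b\epsilon'$ when it is $1$. Here $\epsilon'\ge\epsilon\,\bbP(|\xi_t(j)|\le1/8)\ge\epsilon/2$.

For $b=0$, the losses do not depend on $i$, and the expected regret is at least $\E_0\Pi$. Hence $\E_0\Pi\le\epsilon T$. By~\eqref{eq:price}, we can fix $i\in U$ with $\E_0N_i\le(1+2\epsilon T/\omega)/|U|$.

Let $\bbP_b$ be the law of the player's seed and the unclipped values behind its observations. Given the past, the values in a round are independent Gaussians. Their means depend on $b$ only in the rounds counted by $N_i$, and then only for action $i$. The chain rule gives
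\[
\kl(\bbP_0\|\bbP_{\pm1})=\frac{\epsilon^2}{2\sigma^2}\E_0N_i\le2048(c^2+2c^3)\le\frac1{32}.
\]
By Pinsker's inequality, $\bbP_{-1}$ and $\bbP_1$ are within $1/4$ in total variation.

Let $T'$ count the rounds $t>m$ with $X_{t-m}=\dots=X_t=i$. For $b=-1$, compare the player with action $i$. For $b=1$, compare it with an action in $U'\setminus\{i\}$. This gives
\[
\E_{-1}R_T+\E_1R_T\ge\epsilon'\big(T-m-\E_{-1}T'+\E_1T'\big)\ge\frac\epsilon2\Big(T-\frac T{16}-\frac T4\Big)\ge\frac{\epsilon T}4.
\]
One of the two expected regrets is thus at least $\epsilon T/8$. Since $\omega|U|$ equals $\tau K_0$ in case 1 and $\beta$ in case 2, the larger of the two bounds proves the first assertion.

The last assertion is the standard argument of~\cite{ACDK}. Give a vertex with no in-neighbor either the constant loss $0$ or the constant loss $1$, and give all other vertices loss $1/2$. The player behaves identically in the two games, and its two expected regrets sum to $T/2$. \qed

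\end{document}
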